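\documentclass[amssymb,nobibnotes,aps,pre,preprint]{revtex4-2}
\usepackage{amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sign}{sgn}

\begin{document}

\title{Mean-Field Limit of Birth-Death Augmented Dynamics via Reweighted Ancestral Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Killing and duplicating Langevin particles is a way to move mass across high energy barriers.
The method rests on the statement that the empirical measure of the particles converges to the solution of a Fokker-Planck-Birth-Death equation, which Pampel, Holbach, Hartung, and Valsson (arXiv:2209.00607) support with a formal generator computation.
In this work, we give an elementary and complete proof.
We weight each particle so as to cancel the selection along its ancestral path, and we then close a single scalar integral inequality.
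No calculus on spaces of measures, tightness argument, or separate uniqueness theorem is needed.
The proof works on all of $\R^d$, assumes only weak convergence of the initial data, and gives almost sure convergence.
For the multiplicative birth-death term, it covers every smooth potential with an integrable Boltzmann factor.
For the original birth-death term, it requires a mild tail condition, and we show by an example that the statement fails if this condition is omitted.
\end{abstract}

\maketitle

\section{Introduction}

Langevin dynamics samples a multi-modal distribution slowly, because transitions between the modes are rare. Lu, Lu, and Nolen~\cite{LLN} proposed to run many particles and to kill or duplicate them according to how crowded their surroundings are. Pampel, Holbach, Hartung, and Valsson~\cite{PHHV} modified the birth-death term so that the target distribution remains stationary after kernel smoothing.

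The link between this algorithm and the equation used to analyze it is the mean-field limit, Theorem~1 of Ref.~\citenum{PHHV}. That theorem is our subject. (Theorem~2 of Ref.~\citenum{PHHV}, on long-time behavior, follows directly from its hypotheses by differentiating the relative entropy, and we have nothing to shorten there.)

The existing argument computes the generator of the measure-valued process and takes its formal limit. It appears in Refs.~\citenum{RJBV}, \citenum{LLN}, and \citenum{PHHV}, and the last of these labels it non-rigorous. To turn it into a proof, one would have to establish tightness, pass to the limit in rates that are unbounded and not weakly continuous, and prove uniqueness for the limit equation. Lu, Slep\v{c}ev, and Wang~\cite{LSW} study a related equation without diffusion on the torus and treat its particle limit heuristically. The closest rigorous result we know is that of Lazi\'c, Liu, and Majka~\cite{LLM}. They consider immobile weighted particles with bounded Lipschitz rates, which covers the logarithmic birth-death terms on compact sets. They report that the unboundedness of the rates kept them from making the arguments for killing and duplication rigorous. We are not aware of an earlier complete proof.

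In this work, we bypass the generator argument and all three of the missing steps. Written out, our proof is longer than the formal computation, but it needs only standard stochastic calculus and a Gronwall-type estimate. Two of its ingredients are borrowed. Unnormalized measures that turn selection into martingales are classical for Feynman-Kac particle systems~\cite{DMM,CHV}, and weights along ancestral paths are familiar from many-to-one formulas~\cite{Bansaye}. The covering estimate in Lemma~1 adapts one that Karper, Mellet, and Trivisa~\cite{KMT} use for a flocking model. We prove both ingredients in the form that we need.

Section~\ref{sec:overview} explains the idea. Section~\ref{sec:theory} contains the setting, the theorem, its proof, and the example. Section~\ref{sec:summary} concludes.

\section{Overview of the method}\label{sec:overview}

The birth-death term is a logarithm minus its mean, and the mean is the troublesome part. Multiplying a measure by a constant only adds a constant to the logarithm. We can therefore absorb the mean into the total mass. This replaces the solution and the empirical measure by unnormalized measures $u$ and $v$.

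Next, we undo the selection. A particle whose ancestors were exposed to high death rates receives a correspondingly large weight. With these weights, the ancestral paths obey the law of large numbers of free Langevin paths. By reweighting once more, we obtain a measure $y^N$ that sits on the actual particles but evolves with the deterministic rates of $u$. It is thus close to $u$.

Finally, $y^N$ and $v$ have the same atoms, so we can compare them in total variation. A discrepancy of size $\eta$ grows at a rate of at most order $\eta\log(1/\eta)$. This is too slow for it to grow out of zero.

\section{Theory}\label{sec:theory}

\subsection{The Fokker-Planck-Birth-Death equation}

Let $\pi\propto e^{-\beta U}$ be a smooth positive probability density on $\R^d$, and let $X$ be the overdamped Langevin diffusion
\begin{equation}\label{eq:SDE}
\diff X_t=D\nabla\log\pi(X_t)\diff t+\sqrt{2D}\diff W_t,
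\end{equation}
with generator $L=D\Delta+D\nabla\log\pi\cdot\nabla$. We use three standard properties of $X$. It does not explode, its path depends continuously on the starting point, and it is reversible: if $X_0\sim\pi$, then $(X_{t-s})_{s\le t}$ and $(X_s)_{s\le t}$ have the same law.

For a finite measure $m\ge0$, we write $m(f)=\int f\diff m$ and $|m|=m(1)$, and we identify densities with measures. Let $K$ be a centered non-degenerate Gaussian kernel. For $m\ne0$ and for a probability measure $\nu$, set
\begin{equation}
a_m=\log\frac{K*m}{w},\qquad \Lambda(\nu)=a_\nu-\nu(a_\nu).
\end{equation}
The choice $w=K*\pi$ gives the term $\Lambda^{\mathrm{mu}}$ of Ref.~\citenum{PHHV}, and $w=\pi$ gives the term $\Lambda^0$ of Ref.~\citenum{LLN}. The limit equation is
\begin{equation}\label{eq:FPBD}
\partial_t\rho_t=L^*\rho_t-\tau_\alpha\Lambda(\rho_t)\rho_t .
\end{equation}
Rescaling time changes only $D$, so we take $\tau_\alpha=1$. By a solution we mean a family of probability densities that is $C^1$ in $t$ and $C^2$ in $x$ for $t>0$, has $\rho_t(a_{\rho_t})$ finite and satisfies Eq.~\eqref{eq:FPBD} for $t>0$, and tends weakly to $\rho_0$ as $t\downarrow0$. As in Ref.~\citenum{PHHV}, a solution is assumed to be given.

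We measure tails by
\begin{equation}
\|g\|_\square=\sum_Q\sup_Q|g|,
\end{equation}
where $Q$ runs through the cubes $k+[0,1)^d$, $k\in\mathbb Z^d$. Since $K$ is Gaussian, $C_K=\sup_y\|K(\cdot-y)\|_\square$ is finite, and $\|K*m\|_\square\le C_K|m|$. In particular, $\|w\|_\square<\infty$ always holds for $\Lambda^{\mathrm{mu}}$.

\subsection{The interacting particle system}

Consider $N\ge2$ particles $x_1(t),\ldots,x_N(t)$ with empirical measure $\mu_t^N$, and abbreviate
\begin{equation}
\Lambda_i=\Lambda(\mu_t^N)(x_i(t)),\qquad \kappa=\frac{N}{N-1}\le2 .
\end{equation}
The particles follow Eq.~\eqref{eq:SDE} with independent Brownian motions $W_i$. In addition, each ordered pair $(i,j)$ with $j\ne i$ has an event at rate $|\Lambda_i|/(N-1)$. If $\Lambda_i>0$, particle $i$ is replaced by a copy of particle $j$. If $\Lambda_i<0$, particle $j$ is replaced by a copy of particle $i$. We take this system to be defined for all times, and we explain after the proof of Theorem~1 why nothing is lost by doing so.

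A copy inherits the entire history of its parent. Hence, at time $t$, particle $i$ has a continuous ancestral path $\gamma_i^t\colon[0,t]\to\R^d$ that ends at $x_i(t)$.

Suppose that each particle carries a number $Y_i$ that is copied along with it. Because $\sum_i\Lambda_i=0$, the events change $\sum_iY_i$ at the mean rate
\begin{equation}\label{eq:jumps}
\sum_{i\neq j}\frac{|\Lambda_i|}{N-1}\sign(\Lambda_i)(Y_j-Y_i)=-\kappa\sum_i\Lambda_iY_i .
\end{equation}

\subsection{Theoretical results}

\textbf{Theorem 1.} Let $\Lambda=\Lambda^{\mathrm{mu}}$, or let $\Lambda=\Lambda^0$ and $\|\pi\|_\square<\infty$. Let $\rho_t$ be a solution to Eq.~\eqref{eq:FPBD}. If $\mu_0^N\to\rho_0$ weakly almost surely, then $\mu_t^N\to\rho_t$ weakly almost surely for every $t>0$.

\medskip

The systems for different $N$ may be coupled in any way. By passing to subsequences, the theorem also holds with convergence in probability in both the hypothesis and the conclusion. The condition for $\Lambda^0$ is satisfied whenever $\pi(x)\le C(1+|x|)^{-d-\eps}$ for some $\eps>0$, and thus by all the potentials simulated in Ref.~\citenum{PHHV}. It is not stated there, but Section~\ref{sec:example} shows that it cannot be omitted.

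We begin with the estimates on the logarithm. The function $\omega(x)=x\log(e+1/x)$, with $\omega(0)=0$, is continuous and increasing. It satisfies $\omega(x)\ge x$ and $\int_0^1\diff x/\omega(x)=\infty$.

\medskip

\textbf{Lemma 1.} There is a constant $A\ge1$ such that for all finite measures $m,n\ne0$ and $0\le z\le m$,
\begin{align}
m\Big(\frac{w}{K*m}\Big)&\le A,\label{eq:L1a}\\
-(m-z)(a_m)&\le|m-z|\log\frac{A}{|m-z|}\le A\,\omega(|m-z|),\label{eq:L1b}\\
z(|a_m-a_n|)&\le A\big(|m-z|+|n-z|\big)\qquad\text{if also }z\le n.\label{eq:L1c}
\end{align}

\textbf{Proof.} Let $c_0>0$ be the minimum of $K$ on $[-1,1]^d$. On each cube $Q$ we have $K*m\ge c_0\,m(Q)$. Summing over the cubes gives
\begin{equation}\label{eq:cover}
m\Big(\frac{g}{K*m}\Big)\le\frac{\|g\|_\square}{c_0}\qquad\text{for }g\ge0 .
\end{equation}
Take $A=\max(\|w\|_\square,C_K)/c_0$. Then Eq.~\eqref{eq:L1a} holds. Eq.~\eqref{eq:L1b} follows from it by Jensen's inequality for the normalization of $m-z$, together with $1+\log A\le A$. Finally, $K*n\le K*m+K*(n-z)$ implies
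\begin{equation}
(a_n-a_m)_+\le\frac{K*(n-z)}{K*m}.
\end{equation}
By Eq.~\eqref{eq:cover}, the integral of this against $z\le m$ is at most $A|n-z|$. Exchanging $m$ and $n$ and adding yields Eq.~\eqref{eq:L1c}.\hfill$\square$

\medskip

We now absorb the mean into the mass. Define $v_t=Z_t\mu_t^N$, where
\begin{equation}\label{eq:Z}
\log Z_t=-\kappa\int_0^te^{-\kappa(t-s)}\mu_s^N(a_{\mu_s^N})\diff s .
\end{equation}
Since $a_{v_t}=\log Z_t+a_{\mu_t^N}$, differentiation gives $\dot Z_t=-\kappa v_t(a_{v_t})$. Therefore,
\begin{equation}\label{eq:mass}
|v_t|=1-\kappa\int_0^tv_s(a_{v_s})\diff s,\qquad
\kappa\Lambda(\mu_t^N)=\kappa a_{v_t}+\frac{\diff}{\diff t}\log Z_t .
\end{equation}
By Eq.~\eqref{eq:L1b} with $z=0$, every probability measure $\nu$ satisfies $\nu(a_\nu)\ge-\log A$. By Eq.~\eqref{eq:L1a}, the negative part of $a_m$ has $m$-integral at most $A$. Inserting these two facts into Eqs.~\eqref{eq:Z} and \eqref{eq:mass}, we obtain the deterministic bounds
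\begin{equation}\label{eq:apriori}
Z_t\le A^{1-e^{-\kappa t}}\le A,\qquad \int_0^Tv_s(|a_{v_s}|)\diff s\le1+2AT .
\end{equation}

Let $u_t$ be the multiple of $\rho_t$ obtained by the same construction with $\kappa=1$. The next lemma shows that it is well defined, so that Eqs.~\eqref{eq:mass} and \eqref{eq:apriori} also hold for $(u,\rho)$ with $\kappa=1$. Expectations $\E$ involving $X$ refer to $X_0\sim\rho_0$ unless a subscript says otherwise.

\medskip

\textbf{Lemma 2.} The function $\bar a_t=\rho_t(a_{\rho_t})$ is locally integrable on $[0,\infty)$, and for bounded continuous $f\ge0$,
\begin{equation}\label{eq:FK}
u_t(f)\ge\E\Big[f(X_t)\,e^{-\int_0^ta_{u_s}(X_s)\diff s}\Big].
\end{equation}

\textbf{Proof.} The curve $\rho_t$ is weakly continuous by Scheff\'e's lemma, so $a_{\rho_t}(x)$ is continuous on $[0,\infty)\times\R^d$. Solving Eq.~\eqref{eq:FPBD} for $\bar a_t$ at a point where $\rho_t>0$ shows that $\bar a$ is continuous on $(0,\infty)$.

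The ratio $g_t=\rho_t/\pi$ solves $\partial_tg_t=Lg_t-\Lambda(\rho_t)g_t$. For $0<s<t$, It\^o's formula shows that
\begin{equation}
g_{t-r}(X_r)\,e^{-\int_0^r\Lambda(\rho_{t-q})(X_q)\diff q},\qquad0\le r\le t-s,
\end{equation}
is a non-negative local martingale, and hence a supermartingale. Multiply it by $f(X_0)$, take $X_0\sim\pi$, and reverse time. This gives
\begin{equation}
\rho_t(f)\ge e^{\int_s^t\bar a_r\diff r}\;\E_{\rho_s}\Big[f(X_{t-s})\,e^{-\int_s^ta_{\rho_r}(X_{r-s})\diff r}\Big].
\end{equation}
Since $\bar a\ge-\log A$ and $\rho_s\to\rho_0$ weakly, Fatou's lemma extends this inequality to $s=0$. The choice $f=1$ then shows that $\int_0^t\bar a_r\diff r<\infty$. The second identity in Eq.~\eqref{eq:mass}, applied to $u$, turns the case $s=0$ into Eq.~\eqref{eq:FK}.\hfill$\square$

\medskip

Next, we undo the selection. Fix $T>0$ and a closed ball $B$. Let $F$ be a bounded continuous function on $C([0,T],\R^d)$ that vanishes on all paths that leave $B$. Let $F_i(t)$ be the mean value of $F$ when $\gamma_i^t$ is continued up to time $T$ by an independent Langevin path. Let $c_s(x)$ be a progressively measurable random field, which may depend on $N$ but is bounded on $[0,T]\times B$ by a deterministic constant independent of $N$. Set
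\begin{equation}\label{eq:Y}
Y_i^{F,c}(t)=F_i(t)\exp\int_0^t\big[\kappa\Lambda(\mu_s^N)-c_s\big]\big(\gamma_i^t(s)\big)\diff s .
\end{equation}

\textbf{Lemma 3.} Almost surely, uniformly in $t\le T$,
\begin{equation}\label{eq:LLN}
\frac1N\sum_{i=1}^N\Big[Y_i^{F,c}(t)+\int_0^tc_s(x_i(s))\,Y_i^{F,c}(s)\diff s\Big]\xrightarrow{N\to\infty}\E F(X).
\end{equation}

\textbf{Proof.} Write $Y_i=Y_i^{F,c}$, and let $C$ denote deterministic constants independent of $N$. At $t=0$, the left-hand side is the integral of the bounded continuous function $x\mapsto\E_xF(X)$ against $\mu_0^N$, so it converges to $\E F(X)$. It remains to control the increments.

We have $Y_i(t)=0$ unless $\gamma_i^t$ stays in $B$, and $a_{v_s}\le\log(K(0)A/w)\le C$ on $B$. The second identity in Eq.~\eqref{eq:mass} therefore gives
\begin{equation}\label{eq:Ybound}
|Y_i(t)|\le CZ_t\le C .
\end{equation}
Between events, the Markov property makes $F_i$ a martingale driven by $W_i$. At an event, $Y_i$ is copied along with the particle. Hence,
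\begin{equation}
\diff Y_i=b_i\diff t+\diff M_i,\qquad b_i=\big(\kappa\Lambda_i-c_t(x_i)\big)Y_i+J_i,
\end{equation}
where $J_i$ is the mean rate of change of $Y_i$ due to events and $M_i$ is a local martingale with bounded jumps and $M_i(0)=0$. The $W_i$ are independent and each event replaces only one particle, so $[M_i,M_j]=0$ for $i\ne j$. By Eq.~\eqref{eq:jumps}, $\sum_iJ_i=-\kappa\sum_i\Lambda_iY_i$. The increment of the left-hand side of Eq.~\eqref{eq:LLN} is thus exactly $N^{-1}\sum_iM_i(t)$.

Let $V=\sum_i[M_i]_T$. Eq.~\eqref{eq:Ybound} implies
\begin{equation}
\sum_i|b_i|\le CN+CZ_t\sum_i|\Lambda_i|\le CN\big(1+v_t(|a_{v_t}|)\big),
\end{equation}
and by Eq.~\eqref{eq:apriori} the time integral of this is at most $CN$. It\^o's formula for $\sum_iY_i^2$ now gives
\begin{equation}
V\le CN-2\sum_i\int_0^TY_i(s-)\diff M_i(s).
\end{equation}
The last term is a local martingale with quadratic variation at most $CV$. After localization, we obtain first $\E V\le CN$ and then $\E V^2\le CN^2+C\,\E V\le CN^2$. By the Burkholder-Davis-Gundy inequality,
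\begin{equation}
\E\sup_{t\le T}\Big|\frac1N\sum_iM_i(t)\Big|^4\le\frac{C\,\E V^2}{N^4}\le\frac{C}{N^2},
\end{equation}
and the Borel-Cantelli lemma completes the proof.\hfill$\square$

\medskip

\textbf{Proof of Theorem 1.} We prove convergence at an arbitrary time $T$. Consider the cutoff
\begin{equation}
\chi(\gamma)=\min\Big\{1,\big(\ell-\max_{s\le T}|\gamma(s)|\big)_+\Big\},
\end{equation}
and let $B$ be the ball of radius $\ell$ about the origin. We have $\E\chi(X)\to1$ as $\ell\to\infty$. For now, fix $\ell$ with $\E\chi(X)>0$.

Let $c_s=\max(\kappa a_{v_s},a_{u_s})$. Both $a_u$ and $c$ are bounded on $[0,T]\times B$, uniformly in $N$. Define the measures
\begin{gather}
y_t^N=\frac1N\sum_iY_i^{\chi,a_u}(t)\,\delta_{x_i(t)},\qquad
z_t^N=\frac1N\sum_iY_i^{\chi,c}(t)\,\delta_{x_i(t)},\\
y_t(f)=\E\Big[\chi(X)f(X_t)\,e^{-\int_0^ta_{u_s}(X_s)\diff s}\Big].
\end{gather}
They are supported in $B$, and their masses are bounded uniformly in $N$ and $t$. Moreover,
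\begin{equation}\label{eq:order}
z_t^N\le y_t^N,\qquad z_t^N\le v_t,\qquad y_t\le u_t,\qquad y_t^N\to y_t\ \text{ weakly almost surely}.
\end{equation}
The first relation holds because $c\ge a_u$. The second holds because $c\ge\kappa a_v$ and $\chi\le1$, so that $Y_i^{\chi,c}\le Z_t$ by Eq.~\eqref{eq:mass}. The third is Lemma~2. The fourth is Lemma~3 with the zero field and $F(\gamma)=\chi(\gamma)f(\gamma(t))\exp(-\int_0^ta_{u_s}(\gamma(s))\diff s)$, for countably many $f$.

The total variation distance between $v_t$ and $y_t^N$ is at most
\begin{equation}
\eta_t^N=|v_t-z_t^N|+|y_t^N-z_t^N|=|v_t|+|y_t^N|-2|z_t^N| .
\end{equation}
Eq.~\eqref{eq:mass} gives the first of these three masses, and Lemma~3 with $F=\chi$ gives the other two. We drop the time index inside integrals and use $2c=\kappa a_v+a_u+|\kappa a_v-a_u|$ to find
\begin{equation}\label{eq:eta}
\eta_t^N=1-\E\chi+\int_0^t\Big[z^N(|\kappa a_v-a_u|)-\kappa(v-z^N)(a_v)-(y^N-z^N)(a_u)\Big]\diff s+o(1).
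\end{equation}
Replacing $a_u$ by $\kappa a_{y^N}$ in both places changes the integrand by at most
\begin{equation}
r^N=y^N\big(|a_u-\kappa a_{y^N}|\big).
\end{equation}
(Integrals against the zero measure are read as zero.) After this replacement, Lemma~1 bounds each of the three terms by $\kappa A\,\omega(\eta^N)$. The integrand in Eq.~\eqref{eq:eta} is therefore at most $6A\,\omega(\eta^N)+r^N$.

The error $r^N$ is bounded uniformly in $N$ and $s$, because $a_{y^N}\le C$ on $B$ and Eq.~\eqref{eq:L1a} controls its negative part. By Eq.~\eqref{eq:order} and Fubini's theorem, almost surely and for almost every $s$, we have $K*y_s^N\to K*y_s>0$ uniformly on $B$. Consequently,
\begin{equation}
r_s^N\to y_s(|a_{u_s}-a_{y_s}|)\le A|u_s-y_s|
\end{equation}
by Eq.~\eqref{eq:L1c}. Fatou's lemma now shows that $\eta_t=\limsup_N\eta_t^N$ satisfies
\begin{equation}\label{eq:first}
\eta_t\le1-\E\chi+\int_0^t\big[6A\,\omega(\eta)+A|u-y|\big]\diff s .
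\end{equation}
Differentiating under the expectation gives $|y_t|=\E\chi-\int_0^ty(a_u)\diff s$. Together with Eqs.~\eqref{eq:mass} and \eqref{eq:L1b}, this yields
\begin{equation}\label{eq:second}
|u_t-y_t|=1-\E\chi-\int_0^t(u-y)(a_u)\diff s\le1-\E\chi+A\int_0^t\omega(|u-y|)\diff s .
\end{equation}
Adding Eqs.~\eqref{eq:first} and \eqref{eq:second}, we see that the bounded function $S_t=\eta_t+|u_t-y_t|$ obeys
\begin{equation}
S_t\le G_t:=2(1-\E\chi)+8A\int_0^t\omega(S_s)\diff s .
\end{equation}
We finish with Osgood's classical argument. Since $\dot G\le8A\,\omega(G)$, we have $\int_{G_0}^{G_T}\diff x/\omega(x)\le8AT$. The constant $A$ does not depend on $\ell$, and $1/\omega$ is not integrable at zero. Hence, $S_T\to0$ almost surely as $\ell\to\infty$ through the integers.

For bounded continuous $f$, Eq.~\eqref{eq:order} gives
\begin{equation}
\limsup_N|v_T(f)-u_T(f)|\le\|f\|_\infty S_T
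\end{equation}
for every $\ell$, so $v_T\to u_T$ weakly. Dividing by the masses $|v_T|\to|u_T|>0$ proves that $\mu_T^N\to\rho_T$.\hfill$\square$

\medskip

Note that uniqueness of the solution is a consequence of the proof, since every solution starting from $\rho_0$ is the limit of the same particle system.

\textbf{Remark.} It is not necessary to know in advance that the events do not accumulate. Suppose that they first do so at a finite time $\zeta$. Then the integrated rate $\int_0^\zeta\sum_i|\Lambda_i|\diff s$ is infinite almost surely. Eq.~\eqref{eq:L1a} gives $\sum_i|\Lambda_i|\le2N(\mu_s^N(a_{\mu_s^N})+2A)$, so Eq.~\eqref{eq:Z} forces $Z_t\to0$ as $t\uparrow\zeta$. By Eq.~\eqref{eq:Ybound}, all $Y_i$ tend to zero as well, and we set $Z$ and the $Y_i$ to zero from then on. The estimates in Lemma~3 hold up to the $n$-th event uniformly in $n$, so the proof is unchanged. Its conclusion $Z_T\to|u_T|>0$ shows that $\zeta>T$ for all large $N$.

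\subsection{The tail condition for $\Lambda^0$}\label{sec:example}

This section is not needed for Theorem~1. It shows that the restriction on $\pi$ for $\Lambda^0$ is not an artifact of the proof. The term $\Lambda^0$ sees the height of a narrow peak of $\pi$ rather than its mass, so a vanishing fraction of particles in a distant peak can take over the population.

\medskip

\textbf{Proposition 1.} Let $d=D=1$ and $\Lambda=\Lambda^0$, and let $\rho_0$ be any probability density. There are a smooth positive probability density $\pi$ and deterministic initial configurations with $\mu_0^N\to\rho_0$ such that $\mu_1^N$ does not converge in probability to any probability measure.

\medskip

\textbf{Proof.} Neither the dynamics nor Lemmas~1 and 3 require $\pi$ to be normalized, and these lemmas do not involve a solution to Eq.~\eqref{eq:FPBD}. Fix a smooth function $0\le\psi\le1$ that equals $1$ on $[-\frac18,\frac18]$ and is supported in $[-\frac14,\frac14]$. Starting from $\pi_0(x)=\exp(-\sqrt{1+x^2})$, we add peaks one at a time:
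\begin{equation}
\pi_k(x)=\pi_{k-1}(x)+2^{-k}\phi(x-R)\,\psi(x/R-1).
\end{equation}
Here $\phi$ is the centered Gaussian density with standard deviation $\eps\le1$. We take $R\ge1/\eps$ so large that $f(x)=\psi(x/R)$ equals $1$ on $[-k,k]$ and on all earlier peaks. The constants $c,C>0$ below may depend on $k$ and $\pi_{k-1}$, but not on $\eps$ or $R$.

Run the system for $\pi_k$ from configurations converging to $\nu=(1-\frac1k)\rho_0+\frac1k\phi(\cdot-R)$. Theorem~1's tail condition holds for $\pi_k$, with $A\le C/\eps$. We have $|Lf|\le C/R$, and $\pi_k=\pi_{k-1}$ on the support of $f$. By Eqs.~\eqref{eq:jumps}, \eqref{eq:mass}, and \eqref{eq:cover}, the bounded process $v_t(f)$ has drift
\begin{equation}
v(Lf-\kappa a_vf)\le CA/R+2\|\pi_{k-1}\|_\square/c_0\le C .
\end{equation}
Hence, $\E[Z_1\mu_1^N([-k,k])]\le\E v_1(f)\le C$.

On the other hand, $Z_1$ is large. By Eq.~\eqref{eq:mass},
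\begin{equation}
Z_1=\frac1N\sum_i\exp\int_0^1\kappa\big[\Lambda(\mu_s^N)-a_{v_s}\big]\big(\gamma_i^1(s)\big)\diff s,
\end{equation}
and by Eq.~\eqref{eq:apriori}, $a_{v_s}\le\log K(0)+(1-e^{-\kappa s})\log A-\log\pi_k$. Apply Lemma~3 with the zero field to $F(\gamma)=\chi(\gamma)\exp\int_0^1\log\pi_k(\gamma(s))\diff s$. Using $\kappa\to1$ and then letting $\chi\uparrow1$, we obtain
\begin{equation}\label{eq:Zlarge}
\liminf_NZ_1\ge\frac{A^{-1/e}}{K(0)}\,\E_\nu\exp\int_0^1\log\pi_k(X_s)\diff s .
\end{equation}
As $R\to\infty$ with $\eps$ fixed, the drift of $X-R$ converges locally uniformly to $-x/\eps^2$. If $X_0\sim\phi(\cdot-R)$, then $X-R$ therefore converges to the stationary Ornstein-Uhlenbeck process with marginal $\phi$. By Fatou's lemma and Jensen's inequality, the expectation in Eq.~\eqref{eq:Zlarge} is at least $c\exp(\int\phi\log\phi\diff x)\ge c/\eps$ for all large $R$. Thus, $\liminf_NZ_1\ge c\,\eps^{1/e-1}\ge c\,\eps^{-1/2}$, and Markov's inequality gives
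\begin{equation}
\limsup_N\mathbb P\big(\mu_1^N([-k,k])>1/k\big)\le C\eps^{1/2}.
\end{equation}

Choose $\eps$, then $R$, and then $N_k>N_{k-1}$ so that this probability is below $1/k$ for $N=N_k$, and so that $\mu_0^{N_k}$ is within Prokhorov distance $2/k$ of $\rho_0$. Place all later peaks so far out that this $N_k$-particle system reaches one of them before time $1$ with probability at most $1/k$. For the remaining values of $N$, use any configurations converging to $\rho_0$.

The limit $\pi=\lim_k\pi_k$ is smooth, positive, and integrable. For the corresponding systems, $\mathbb P(\mu_1^{N_k}([-k,k])>1/k)\le2/k$. All the mass escapes to infinity along $N_k$, which proves the claim.\hfill$\square$

\medskip

For this $\pi$, the particles have no limit that a solution could describe, whichever notion of solution is used.

\section{Summary and Outlook}\label{sec:summary}

We have proved the mean-field limit of Ref.~\citenum{PHHV} by comparing two weightings of the same particles. For $\Lambda^{\mathrm{mu}}$, the theorem holds with no additional condition on the potential or the initial data. For $\Lambda^0$, it holds when $\|\pi\|_\square<\infty$, and it cannot hold for all smooth $\pi$. Smoothing the target, which was introduced to preserve the equilibrium, thus also protects the particle limit.

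We have not addressed the existence of solutions, a rate of convergence, or estimates that are uniform in time. Reversibility enters only in Lemma~2, so the underdamped dynamics simulated in Ref.~\citenum{PHHV} is a natural next case for this method.

\begin{thebibliography}{9}
\bibitem{LLN} Y. Lu, J. Lu, and J. Nolen, Accelerating Langevin sampling with birth-death, arXiv:1905.09863 (2019).
\bibitem{PHHV} B. Pampel, S. Holbach, L. Hartung, and O. Valsson, Sampling rare event energy landscapes via birth-death augmented dynamics, arXiv:2209.00607 (2022).
\bibitem{RJBV} G. Rotskoff, S. Jelassi, J. Bruna, and E. Vanden-Eijnden, Global convergence of neuron birth-death dynamics, arXiv:1902.01843 (2019).
\bibitem{LSW} Y. Lu, D. Slep\v{c}ev, and L. Wang, Birth-death dynamics for sampling: Global convergence, approximations and their asymptotics, arXiv:2211.00450 (2022).
\bibitem{LLM} P. Lazi\'c, L. Liu, and M. B. Majka, On propagation of chaos for the Fisher-Rao gradient flow in entropic mean-field optimization, AISTATS 2026, arXiv:2602.15094.
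\bibitem{DMM} P. Del Moral and L. Miclo, Branching and interacting particle systems approximations of Feynman-Kac formulae with applications to non-linear filtering, S\'eminaire de Probabilit\'es \textbf{34}, 1 (2000).
\bibitem{CHV} A. M. G. Cox, E. Horton, and D. Villemonais, Binary branching processes with Moran type interactions, arXiv:2207.03323 (2022).
\bibitem{Bansaye} V. Bansaye, Spine for interacting populations and sampling, arXiv:2105.03185 (2021).
\bibitem{KMT} T. Karper, A. Mellet, and K. Trivisa, On strong local alignment in the kinetic Cucker-Smale model, arXiv:1202.4344 (2012).
\end{thebibliography}

\end{document}
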